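# Bounding Gradient Iterations from Below by Disturbance Attenuation in Long-Horizon Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive lower bounds on the number of gradient evaluations needed to solve the condensed quadratic program of a constrained LQR controller. They hold for every Schur-stable system and all positive-definite weights. The setting is the response to a small input disturbance, in the limit of long horizons, for methods that start from zero and stay in the span of their gradients. With one input, $k$ gradients reduce the cost by at most the factor $(k+1)^2$, which is sharp. Among single-input problems whose exact controller reduces the cost by a factor of at least $\gamma\ge2$, we determine up to absolute constants the fewest gradients that give relative accuracy $\epsilon\le1$. That number plus one has order $\sqrt{\gamma\ln\gamma}\,\ln(1+1/\sqrt{\epsilon\ln\gamma})$. With several inputs, a quadratic limit holds for non-expansive fixed-coefficient methods such as the Fast Gradient Method, and we find its best constant.

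## I. Introduction

Embedded Model Predictive Control (MPC) is often implemented with a first-order solver and a fixed iteration budget. A designer who asks for better regulation needs to know whether that budget must grow.

McInerney, Kerrigan and Constantinides [1] study this trade-off from above. They use the Toeplitz structure of the condensed Hessian to make the iteration bound of the Fast Gradient Method (FGM) [2] independent of the horizon, and follow the bound as the weights are scaled. Their later paper [3] develops the associated preconditioner. An upper bound leaves open that a favourable system, weighting or step-size rule could deliver high performance cheaply.

We ask the converse question: how few iterations can a given performance require, when the system, weights and method may all be chosen freely? Performance is measured by the factor $\gamma$ by which the exact controller reduces the cost of an input disturbance. For general quadratic programs there is no such limit, since one step suffices when the initial error is an eigenvector. We show that time invariance creates one. For every stable single-input system, a horizon-independent iteration bound for a gradient-span method started from zero must grow at least like $\sqrt\gamma$ at fixed relative accuracy.

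Prior lower bounds for first-order methods construct a hard instance with a given condition number. This is true of the classical results [4] and of their recent extensions to general matrix-vector algorithms [5], [6]. Mudrik, Kaminer and Khargonekar [7] study the complexity of individual instances, and show how far it can fall below the worst case. Beckermann and Kuijlaars [8] give asymptotic upper bounds for conjugate gradients on Toeplitz systems. Specht's inequality [9] implies that a large $\gamma$ forces a large condition number, but this alone does not force slow convergence. We know of no earlier non-asymptotic lower bound that covers every system in terms of its performance alone.

Our tools are classical. The resolvent formula for Toeplitz operators follows from Szegő's theorem [10] and underlies Rosenblum's spectral theory (see [11]). It is an instance of the Markov–Krein correspondence [12], which also describes means of Dirichlet processes [13]. The proof of Lemma 3 adapts the extremal argument of the Markov moment problem [14].

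Section II states the problem and Section III develops the spectral results. Section IV gives the single-input complexity bounds, and Section V applies them to weight scaling. Section VI treats several inputs and preconditioning, and Section VII concludes.

### A. Notation

$A'$ is the transpose and $A^*$ the conjugate transpose of $A$. The first coordinate vector of a sequence space is $e_0$, and
$$\mathcal K_k(H,b):=\operatorname{span}\{b,Hb,\dots,H^{k-1}b\},\qquad \mathcal K_0:=\{0\}.$$
We write $f\asymp g$ when $f/g$ lies between positive absolute constants. $L_j$ is the Legendre polynomial with $L_j(1)=1$. For $\kappa>1$, let
$$\zeta(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad 
\mathcal S(\kappa):=\max_{0\le\theta\le1}\frac{1+\theta(\kappa-1)}{\kappa^\theta}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}.$$
The maximum is attained at $\theta_\kappa:=1/\ln\kappa-1/(\kappa-1)$. Specht's ratio $\mathcal S$ increases from $1$ to $\infty$, and we define $\kappa_\gamma$ by $\mathcal S(\kappa_\gamma)=\gamma$. Then $\kappa_\gamma\sim e\gamma\ln\gamma$ as $\gamma\to\infty$. We set $\kappa_1=1$ and $\zeta(1)=0$.

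## II. MPC Preliminaries

### A. CLQR Formulation

For the system $x_{t+1}=Ax_t+Bu_t$ with $m$ inputs, the constrained LQR (CLQR) minimizes
$$V(u):=x_N'Px_N+\sum_{t=0}^{N-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}'W\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad W:=\begin{bmatrix}Q&S\\S'&R\end{bmatrix},$$
subject to polyhedral constraints at each stage. The following is assumed throughout.

**Assumption 1.** $A$ is Schur-stable, $W\succ0$, $A'PA+Q=P$, and the constraint sets contain the origin in their interiors.

Let the system be at rest until an impulse $d$ enters its input at time $-1$, so that $x_0=Bd$. The cost of the event is $J(u):=d'Rd+V(u)$. The added constant does not affect any iterate, and relative accuracy $\epsilon$ in $V$ implies relative accuracy $\epsilon$ in $J$.

The terminal term is the cost of applying zero input from time $N$ onwards. With $v:=(d,u_0,\dots,u_{N-1})$, Parseval's identity therefore gives
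$$J(u)=v'T_{N+1}v,\qquad T_{N+1}=\begin{bmatrix}M&b_N'\\b_N&T_N\end{bmatrix},\qquad M=R+B'PB. \tag{1}$$
Here $T_N$ is the condensed Hessian. It is the $N$-block truncation of the Toeplitz operator $T$ with symbol
$$\Phi(z):=\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix}^*W\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix},\qquad |z|=1.$$

### B. Solution Algorithms

A *span method* starts from $u=0$ and takes each query point, and its output, in the span of the gradients already evaluated. Its coefficients may depend on the problem in any way. Since the system was at rest, $u=0$ is also the usual shifted warm start. By (1), the output after $k$ gradients lies in $\mathcal K_k(T_N,b_Nd)$.

The norms of $T_N$, $T_N^{-1}$ and $b_N$ are bounded uniformly in $N$. Hence, for $d$ below a threshold independent of $N$, the constraints are inactive at the optimizer and during the first $k$ iterations of FGM. FGM is then a span method, and any iteration bound for it must cover this case.

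For $m=1$ we normalize $d=1$ by homogeneity and define
$$J_k:=\lim_{N\to\infty}\ \min_{u\in\mathcal K_k(T_N,b_N)}J(u),\qquad J_\infty:=\lim_{N\to\infty}\ \min_{u\in\mathbb R^N}J(u).$$
Lemma 1 shows that these limits exist. If $k$ gradients give relative accuracy $\epsilon$ at all horizons, then $J_k\le(1+\epsilon)J_\infty$. The *gain* of the problem is
$$\gamma:=\frac{J_0}{J_\infty}=\frac{R+B'PB}{R+B'XB},$$
where $X$ is the stabilizing solution of the Riccati equation. Thus $\sqrt\gamma$ is the ratio of the open-loop to the optimal closed-loop $H_2$ norm, from $d$ to the weighted state and total input.

### C. Systems for the Sharpness Results

Let $F_{\kappa,\theta}$ be the distribution with mass $\theta\in(0,1)$ at $\kappa>1$ and mass $1-\theta$ at $1$.

**System 1.** Let $\phi(e^{i\omega})$ equal $\kappa$ for $|\omega|<\pi\theta$ and $1$ elsewhere, so that $\phi$ has distribution $F_{\kappa,\theta}$. Its Fejér means $\phi_n$, of degree at most $n-1$, take values in $[1,\kappa]$ and converge to $\phi$ almost everywhere. By the Fejér–Riesz theorem, $\phi_n(z)-\frac12=|\sum_{j=1}^nf_jz^{-j}|^2$ for some $f\in\mathbb R^n$. Take the shift register $x_t=(u_{t-1},\dots,u_{t-n})$ with $Q=ff'+I/(4n)$, $R=1/4$ and $S=0$. Then $\Phi=\phi_n$.

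**System 2.** Let $w_1,\dots,w_m>0$ sum to $1$. Take $m$ inputs, the state $x_t=(u_{t-1},\dots,u_{t-m})$ and the output
$$y_t=f'x_t=\sum_{i=1}^m\sqrt{w_i}\,u_{i,t-i}.$$
For $0<\delta<1/2$, let $Q=(1-2\delta)ff'+\delta I/m$, $R=\delta I$ and $S=0$. The eigenvalues of $\Phi(z)$ lie in $\{2\delta,1\}$.

## III. Spectral Properties

In this section $m=1$. We allow $\Phi$ to be any even measurable symbol with values in a compact subset of $(0,\infty)$, with $J$ defined by (1). Let $F$ be the distribution of $\Phi$ under the uniform measure on the circle, and let $\mu$ be the spectral measure of $T$ at $e_0$. Denote their moments by $p_j$ and $h_j$ respectively.

### A. The Spectral Measure

**Lemma 1.** The following are true.

(a) $J_0=\int t\,dF$, $J_\infty=\exp\int\ln t\,dF$, and for $s\ge0$,
$$\int\frac{d\mu(x)}{x+s}=\exp\Big(-\int\ln(t+s)\,dF(t)\Big). \tag{2}$$

(b) If $F$ is not a point mass, then $\mu$ has infinite support and
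$$J_k=\min\Big\{\int xp(x)^2d\mu:\ \deg p\le k,\ \int p\,d\mu=1\Big\}. \tag{3}$$
This value depends continuously on $p_1,\dots,p_{2k+1}$. If $F$ is a point mass, then $\mu=F$, $J_k=J_0$, and (3) still holds.

*Proof.* (a) Szegő's theorem [10] states that $\min\{v'T_Nv:v_0=1\}$ decreases to $\exp\int\ln t\,dF$. The limit also equals $1/(e_0'T^{-1}e_0)$. Applying this to $\Phi+s$ gives (2). The diagonal entry $J_0$ is the mean of $\Phi$.

(b) If $\mu$ has finite support, then (2) is rational and its logarithmic derivative has integer residues. Then $F$ consists of atoms of integer mass, so it is a point mass. In that case $b_N=0$ and the claims are immediate.

Otherwise, induction using (1) gives
$$\mathcal K_{k+1}(T_{N+1},e_0)=\mathbb R\oplus\mathcal K_k(T_N,b_N).$$
The minimum at horizon $N$ is therefore (3) with the moments $e_0'T_{N+1}^je_0$. These tend to $h_j$, because the truncations converge strongly and boundedly. The limiting matrix $(h_{i+j+1})_{i,j=0}^k$ is positive definite, so the minimum is continuous in the moments.

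Finally, expanding (2) in $w=-1/s$ gives $\sum_{j\ge0}h_jw^j=\exp\sum_{j\ge1}p_jw^j/j$. Differentiation yields
$$jh_j=\sum_{i=1}^jp_ih_{j-i}, \tag{4}$$
so $h_j$ is a polynomial in $p_1,\dots,p_j$. ∎

We may thus write $J_k(F)$. For System 1, $J_k$ and $J_\infty$ tend to their values at $F_{\kappa,\theta}$ as $n\to\infty$.

The next identity is a form of the fixed-point equation for Dirichlet process means [13].

**Lemma 2.** For every polynomial $g$ and real $\lambda$,
$$\int(x-\lambda)g(x)\,d\mu(x)=\iint(t-\lambda)\int_0^1g\big(x+\tau(t-x)\big)\,d\tau\,dF(t)\,d\mu(x).$$

*Proof.* For $g(x)=x^j$, the inner integral is $\frac1{j+1}\sum_{i=0}^jt^ix^{j-i}$. By (4), its integral against $t\,dF\,d\mu$ is $h_{j+1}$, and its integral against $dF\,d\mu$ is $h_j$. ∎

Thus $x\,d\mu$ is a mixture of uniform measures on intervals, each with one endpoint drawn from $\mu$. This spreading of the spectrum is what slows a gradient method down.

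### B. Concavity in the Symbol Distribution

**Lemma 3.** Suppose $F$ is supported in $[\lambda_-,\lambda_+]\subset(0,\infty)$. There is a polynomial $\Pi$ such that every distribution $\tilde F$ on this interval satisfies
$$\ln J_k(\tilde F)-\int\Pi\,d\tilde F\le\ln J_k(F)-\int\Pi\,dF.$$
In particular, if $F=\mathbb E\tilde F$ is a mixture, then $\ln J_k(F)\ge\mathbb E\ln J_k(\tilde F)$.

*Proof.* Suppose first that $F$ is not a point mass, and let $H$ be the Jacobi matrix of $\mu$ of order $k+1$. Its eigenvalues $\xi_0,\xi_2,\dots,\xi_{2k}$ interlace the eigenvalues $\xi_1,\xi_3,\dots,\xi_{2k-1}$ of the submatrix without the first row and column. Thus $\lambda_-\le\xi_0\le\dots\le\xi_{2k}$. Cramer's rule gives
$$-\ln\big(e_0'(H+sI)^{-1}e_0\big)=\sum_{i=0}^{2k}(-1)^i\ln(\xi_i+s).$$
By (3), the left side equals $\ln J_k$ at $s=0$. By Gauss quadrature, $e_0'H^je_0=h_j$ for $j\le2k+1$. Comparing expansions at $s=\infty$ with (2), we obtain
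$$\ln J_k(F)=\sum_i(-1)^i\ln\xi_i,\qquad\int\Pi\,dF=\sum_i(-1)^i\Pi(\xi_i) \tag{5}$$
for every $\Pi$ of degree at most $2k+1$. For a point mass, (5) holds with all $\xi_i$ at that point.

Choose such a $\Pi$ so that $g:=\ln-\Pi$ has derivative
$$g'(x)=\frac1x\prod_{i=0}^{2k}\Big(1-\frac x{\xi_i}\Big).$$
If $\tilde\xi_i$ are the points belonging to $\tilde F$, then (5) gives
$$\ln J_k(\tilde F)-\int\Pi\,d\tilde F=g(\lambda_-)+\int_{\tilde D}g'(x)\,dx,\qquad \tilde D:=[\lambda_-,\tilde\xi_0]\cup\bigcup_{i=1}^k[\tilde\xi_{2i-1},\tilde\xi_{2i}].$$
When $\tilde F=F$, we have $g'\ge0$ on $\tilde D$ and $g'\le0$ on the rest of $[\lambda_-,\infty)$. That choice therefore maximizes the right side. Taking expectations proves the last claim. ∎

### C. Two-Level Symbols

Lemma 3 reduces lower bounds to symbols with two values, where the problem can be solved with Jacobi polynomials.

**Lemma 4.** For $F=F_{\kappa,\theta}$ and $\zeta=\zeta(\kappa)$,
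$$\text{(a)}\quad\frac{J_k-J_\infty}{J_0-J_\infty}\ge\frac{\zeta^{2k}}{(k+1)^2},\qquad\qquad
\text{(b)}\quad\frac{J_k-J_\infty}{J_\infty}\le\frac{J_0}{(k+1)^2}\min\{1,9\zeta^{k/2}\}.$$

*Proof.* See Appendix A. ∎

Averaging these bounds over a mixture requires one property of Specht's ratio.

**Lemma 5.** For each integer $k\ge1$, the function $\gamma\mapsto(\gamma-1)\zeta(\kappa_\gamma)^{2k}$ is increasing and convex on $[1,\infty)$.

*Proof.* See Appendix B. ∎

## IV. Computational Complexity

### A. Attenuation per Iteration

**Theorem 1.** Every single-input problem satisfies
$$J_k\ge\frac{J_0}{(k+1)^2}\qquad\text{for all }k\ge0.$$
More generally, if $\lambda\le\min\Phi$ and $\deg p\le k$, then
$$\int(x-\lambda)p^2d\mu\ge\frac{J_0-\lambda}{(k+1)^2}\int p^2d\mu. \tag{6}$$

*Proof.* The orthonormal Legendre polynomials on $[0,1]$ have squared values $2j+1$ at $0$, and these sum to $(k+1)^2$ over $j\le k$. By Cauchy–Schwarz,
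$$\int_0^1p\big(x+\tau(t-x)\big)^2d\tau\ge\frac{p(x)^2}{(k+1)^2}.$$
Lemma 2 with $g=p^2$ now gives (6), since $t-\lambda\ge0$ on the support of $F$. For the first claim, take $\lambda=0$ and use $\int p^2d\mu\ge(\int p\,d\mu)^2=1$ in (3). ∎

In terms of norms, $k$ gradients attenuate the predicted response by at most the factor $k+1$. A single step, even with exact line search, can at best halve it.

### B. Distance to Optimality

Theorem 1 says nothing once $(k+1)^2\ge\gamma$. The next result is informative for every $k$.

**Theorem 2.** Every single-input problem with gain $\gamma>1$ satisfies
$$\frac{J_k-J_\infty}{J_0-J_\infty}\ \ge\ \frac1{(k+1)^2}\left(\frac{\sqrt{\kappa_\gamma}-1}{\sqrt{\kappa_\gamma}+1}\right)^{2k}\qquad\text{for all }k\ge0. \tag{7}$$

*Proof.* The case $k=0$ is trivial. For $k\ge1$, the claim is $J_k/J_\infty\ge\psi(\gamma)$, where
$$\psi(y):=1+\frac{(y-1)\zeta(\kappa_y)^{2k}}{(k+1)^2}.$$
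A distribution on two points with ratio $\kappa$ has gain $y\le\mathcal S(\kappa)$, so $\kappa\ge\kappa_y$. After scaling, Lemma 4(a) proves the claim for it. The claim is trivial for a point mass.

By Lemma 5, $\psi$ has a supporting line $a_0+a_1y$ at $\gamma$, with $a_1\ge0$. Since $\psi(y)\le1+y/(k+1)^2$ for all $y\ge1$, we also have $a_1\le(k+1)^{-2}$. If $a_0<0$, then $\psi(\gamma)<\gamma/(k+1)^2$ and Theorem 1 finishes the proof.

Suppose $a_0\ge0$. Write $F=\mathbb E\tilde F$, where each $\tilde F$ has mean $J_0$ and at most two atoms. To do so, keep any atom of $F$ at $J_0$. Give the distribution with mean $J_0$ on the points $t_1<J_0<t_2$ the weight
$$\frac{(t_2-t_1)\,dF(t_1)\,dF(t_2)}{\int(t-J_0)_+\,dF(t)}.$$
Let $\tilde\gamma$ be the gain of $\tilde F$. Since $\ln J_\infty$ is linear in $F$, we have $\mathbb E\ln\tilde\gamma=\ln\gamma$. Lemma 3 then gives
$$\ln\frac{J_k}{J_\infty}\ge\mathbb E\ln\psi(\tilde\gamma)\ge\mathbb E\ln(a_0+a_1\tilde\gamma)\ge\ln(a_0+a_1\gamma)=\ln\psi(\gamma).$$
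The last inequality is Jensen's inequality for the convex function $s\mapsto\ln(a_0+a_1e^s)$. ∎

The classical Chebyshev bound for conjugate gradients says that the left side of (7) is at most $4\zeta(\kappa)^{2k}$ when the condition number is at most $\kappa$. Theorem 2 is a converse for each individual problem, with $\kappa_\gamma$ in place of $\kappa$. Both its constant and its exponential rate are best possible.

**Proposition 1.** The following are true.

(a) For each $k$, there are single-input problems with $\gamma\to\infty$ and $J_k/J_0\to(k+1)^{-2}$. Along them, the ratio of the two sides of (7) tends to $1$.

(b) For each $\gamma>1$ and $\kappa>\kappa_\gamma$, there is a single-input problem with gain $\gamma$ for which the left side of (7) is at most $4\zeta(\kappa)^{2k}$ for all $k$.

*Proof.* (a) Take $F_{\kappa,\theta}$ with $\theta=\kappa^{-1/2}$ and $\kappa\to\infty$. Then $J_\infty\to1$ and $J_0\to\infty$, so Lemma 4(b) gives $\limsup J_k/J_0\le(k+1)^{-2}$. Approximate by System 1 and apply Theorem 1.

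(b) System 1 with $\theta=\theta_\kappa$ and large $n$ has gain above $\gamma$ and symbol in $[1,\kappa]$. Increasing $R$ moves the gain continuously towards $1$ without increasing the condition number. Stop at gain $\gamma$ and apply the Chebyshev bound. ∎

### C. The Least Number of Iterations

Let $K(\gamma,\epsilon)$ be the least $k$ such that some single-input problem with gain at least $\gamma$ has $J_k\le(1+\epsilon)J_\infty$.

**Theorem 3.** For $\gamma\ge2$ and $0<\epsilon\le1$,
$$K(\gamma,\epsilon)+1\ \asymp\ \sqrt{\gamma\ln\gamma}\ \ln\Big(1+\frac1{\sqrt{\epsilon\ln\gamma}}\Big).$$

*Proof.* Let $\beta:=-\ln\zeta(\kappa_\gamma)$ and $\tilde\beta:=-\ln\zeta(\kappa_{2\gamma})$. Both have order $(\gamma\ln\gamma)^{-1/2}$.

If a problem with gain at least $\gamma$ has $J_k\le(1+\epsilon)J_\infty$, then Theorem 2 and the monotonicity in Lemma 5 give
$$(k+1)e^{k\beta}\ge\sqrt{(\gamma-1)/\epsilon}. \tag{8}$$
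Using $2ye^y\le e^{2y}-1$ with $y=(k+1)\beta$, we obtain
$$k+1\ge\frac1{2\beta}\ln\Big(1+2\beta\sqrt{(\gamma-1)/\epsilon}\Big).$$

For the upper bound, take $F_{\kappa,\theta}$ with $\kappa=\kappa_{2\gamma}$ and $\theta=\theta_\kappa$. Its gain is $2\gamma$ and $J_\infty\le e$, so $J_0\le2e\gamma$. Choose
$$k=\Big\lceil\frac4{\tilde\beta}\ln\Big(1+2\tilde\beta\sqrt{\gamma/\epsilon}\Big)\Big\rceil.$$
Since $ye^y\ge e^y-1$, we have $ke^{k\tilde\beta/4}\ge8\sqrt{\gamma/\epsilon}$. Lemma 4(b) bounds the relative error by $18e\epsilon/64<\epsilon$. Hence System 1 with large $n$ shows that $K\le k$.

Both bounds have the stated order. Indeed, $\ln(1+cy)\asymp\ln(1+y)$ when $c\asymp1$, and the stated expression is bounded away from zero. ∎

The count has order $\sqrt{\gamma/\epsilon}$ when $\epsilon\ge1/\ln\gamma$, and order $\sqrt{\gamma\ln\gamma}\,\ln(1/\epsilon)$ as $\epsilon\to0$. For example, $\gamma=100$ gives $\kappa_\gamma\approx2069$. By (8), no span method on a single-input problem with this gain has a horizon-independent bound below 45 gradients for $\epsilon=10^{-3}$.

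## V. The Effect of Weight Matrix Scaling

We now scale the weights to $\alpha_1Q$ and $\alpha_2R$ with $\alpha_1,\alpha_2>0$, as in [1]. State deviation is measured in the unscaled weight by $E(u):=\sum_{t\ge0}x_t'Qx_t$, with zero input after the horizon.

**Corollary 1.** Let $m=1$, $S=0$ and $d=1$.

(a) The gain is a non-decreasing function of $\alpha_1/\alpha_2$.

(b) For each $k$ and $\delta>0$ there is an $N_0$, independent of $\alpha_1$ and $\alpha_2$, such that for $N\ge N_0$ every output of a span method after $k$ gradients satisfies
$$E(u)\ge(1-\delta)\,\frac{1+\|u\|_2^2}{(k+1)^2}\,E(0).$$

*Proof.* (a) The gain is the ratio of the arithmetic to the geometric mean of $\phi_s:=\Phi-R+s$, where $s=\alpha_2R/\alpha_1$. Its logarithmic derivative in $s$ is $1/\operatorname{mean}(\phi_s)-\operatorname{mean}(1/\phi_s)$, which is non-positive by Jensen's inequality.

(b) Scaling replaces $T_{N+1}$ by $\alpha_1(T_{N+1}-RI)+\alpha_2RI$, which has the same Krylov spaces. Also $E(u)=v'(T_{N+1}-RI)v$, $\|v\|_2^2=1+\|u\|_2^2$ and $E(0)=J_0-R$. If $\Phi$ is constant, then $u=0$. Otherwise, as in Lemma 1(b), the least Rayleigh quotient over $\mathcal K_{k+1}(T_{N+1},e_0)$ converges to its value for $\mu$. Apply (6) with $\lambda=R$. ∎

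Raising the state penalty therefore never lowers the iteration count required by (8). With a fixed budget, no scaling overcomes the limit on the predicted state response.

## VI. Multiple Inputs and Preconditioning

### A. Fixed-Coefficient Methods

For general $m$, consider a method with output $u=-q(T_N)b_Nd$, where $q$ has degree at most $k-1$ and is independent of $N$ and $d$. Let $r(x):=1-xq(x)$. We call the method *non-expansive* if $|r|\le1$ on an interval $[\lambda_-,\lambda_+]$, with $0\le\lambda_-<\lambda_+$, that contains the eigenvalues of every $\Phi(z)$.

FGM with step $1/\lambda_+$ and momentum coefficients in $[0,1]$ is non-expansive. Indeed, its objective plus $\lambda_+/2$ times its squared last step never increases. Applied to the scalar objectives $xu^2/2$ with $0<x\le\lambda_+$, this gives $r(x)^2\le1$.

Let $\mathcal J_N$ be the sum of the costs $J(u)$ over the $m$ coordinate disturbances. The corresponding sum for $u=0$ is $\operatorname{Tr}M$. By strong convergence of the truncations, $\mathcal J:=\lim_{N\to\infty}\mathcal J_N$ exists.

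**Theorem 4.** For any number of inputs, every non-expansive fixed-coefficient method with $k\ge1$ satisfies
$$\mathcal J\ge c_k\operatorname{Tr}M,\qquad c_k:=\frac12\int_0^{\pi/(2k)}\cos^2(k\vartheta)\sin\vartheta\,d\vartheta\ \ge\ \frac1{6k^2}.$$
No larger constant is valid for all $m$.

*Proof.* We first reduce to $0\preceq T\preceq I$. Replace $T$ by $T-\lambda_-I$ and $q(x)$ by $q(x+\lambda_-)$, which leaves $u$ unchanged. This lowers $\mathcal J_N$ by at least $m\lambda_-$ and $\operatorname{Tr}M$ by exactly $m\lambda_-$. Since $c_k\le1$, it suffices to treat the shifted problem. Its residual polynomial is
$$\frac{\lambda_-+x\,r(x+\lambda_-)}{\lambda_-+x},$$
which has modulus at most $1$ on $[0,\lambda_+-\lambda_-]$. After scaling, we may assume $0\preceq T\preceq I$ and $|r|\le1$ on $[0,1]$.

The function $\rho(\vartheta):=r(\sin^2(\vartheta/2))$ is a trigonometric polynomial of degree at most $k$, with $|\rho|\le1=\rho(0)$. The Bernstein–Szegő inequality $\rho'^2+k^2\rho^2\le k^2$ [15] gives $\rho(\vartheta)\ge\cos k\vartheta$ on $[0,\pi/(2k)]$.

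Define $g(\sin^2(\vartheta/2)):=\cos^2k\vartheta$ on that range, and $g:=0$ on the rest of $[0,1]$. Then $g$ is continuous and non-increasing, and $g\le r^2$. Its primitive $\Psi(x):=\int_0^xg$ is concave with $\Psi(1)=c_k$, so $\Psi(x)\ge c_kx$.

Factor $T_{N+1}=[C_0\ \ C]'[C_0\ \ C]$, where $C_0$ has $m$ columns. Then $T_N=C'C$, $b_N=C'C_0$ and
$$\mathcal J_N=\|C_0-Cq(C'C)C'C_0\|_F^2=\operatorname{Tr}\big(C_0'\,r(CC')^2C_0\big)\ge\operatorname{Tr}\big(g(CC')C_0C_0'\big).$$
Klein's inequality [16] states that $\operatorname{Tr}\Psi(Y)-\operatorname{Tr}\Psi(Z)\le\operatorname{Tr}\big(g(Z)(Y-Z)\big)$ for a concave $\Psi$ with derivative $g$ and symmetric $Y,Z$ with spectra in its domain. Take $Z=CC'$ and $Y=Z+C_0C_0'$. Their non-zero eigenvalues are those of $T_N$ and $T_{N+1}$, so
$$\mathcal J_N\ge\operatorname{Tr}\Psi(T_{N+1})-\operatorname{Tr}\Psi(T_N).$$
Summing from the empty horizon gives
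$$\sum_{j=0}^{N-1}\mathcal J_j\ge\operatorname{Tr}\Psi(T_N)\ge c_kN\operatorname{Tr}M.$$
Divide by $N$ and let $N\to\infty$. The estimate $c_k\ge1/(6k^2)$ follows from $\sin\vartheta\ge\sin(k\vartheta)/k$.

For sharpness, let $\delta\to0$ in System 2. Then $\operatorname{Tr}M\to1$ and the cost becomes $\sum_ty_t^2$. Each input sample affects only one output sample, so $CC'$ is diagonal when $C$ is the input-output map. A disturbance in channel $i$ affects only $y_{i-1}$, where for $N\ge m$ the diagonal entry is $w_1+\dots+w_{i-1}$. Since $\mathcal J$ is a polynomial in $\delta$,
$$\mathcal J\to\sum_{i=1}^mw_i\,r(w_1+\dots+w_{i-1})^2. \tag{9}$$
Take the Chebyshev residual $r(\sin^2(\vartheta/2))=\cos k\vartheta$, with first zero $x_*$, and let $w_1=\dots=w_{m-1}=x_*/(m-1)$. The last term of (9) vanishes. The others form a Riemann sum that tends to $\int_0^{x_*}r^2=c_k$ as $m\to\infty$. ∎

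The largest possible reduction factor $1/c_k$ is asymptotic to $32k^2/(\pi^2-4)\approx5.45k^2$. Some restriction on the method is necessary when $m\ge2$. With two inputs and one step of length $1/w_1$, the value in (9) is $w_1$, which can be arbitrarily small.

### B. Block-Diagonal Preconditioners

The preconditioners of [1], [3] repeat one block along the diagonal, so they amount to a change of input coordinates. For $m=1$ this is a scalar, and $J_k/J_0$ and $\gamma$ are unchanged. For $m\ge2$, Theorem 4 applies to the transformed problem, with the disturbances and $M$ expressed in the new coordinates.

## VII. Conclusions

For stable single-input systems, disturbance attenuation has an unavoidable price in gradient evaluations. In the long-horizon limit, a span method started from zero reduces the cost by at most $(k+1)^2$, and Theorem 3 gives the least count for a prescribed gain and accuracy up to constants. A quadratic limit persists with several inputs for non-expansive fixed-coefficient methods. These results complement the horizon-independent upper bounds of [1].

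The bounds concern the plan computed at one sampling instant. They do not limit what a closed loop can achieve by spreading iterations over many samples. They also do not cover dual methods that apply the inverse Hessian, preconditioners that couple different stages, or initial guesses computed from the LQR solution. For a single-input problem, a horizon-independent iteration bound below (8) is possible only for a method that leaves the span of its gradients.

## Appendix: Proofs

### A. Proof of Lemma 4

Partition $T=\begin{bmatrix}J_0&b'\\b&T\end{bmatrix}$, and let $\sigma$ be the spectral measure of $T$ at $b$. The Schur complement and (2) give
$$J_0+s-\int\frac{d\sigma(x)}{x+s}=(1+s)^{1-\theta}(\kappa+s)^\theta.$$
By Stieltjes inversion,
$$d\sigma(x)=\frac{\sin\pi\theta}\pi(x-1)^{1-\theta}(\kappa-x)^\theta\,dx\qquad\text{on }[1,\kappa].$$
The input $u=-q(T)b$ has cost $J_0-2\int q\,d\sigma+\int xq^2d\sigma$, and $J_\infty=J_0-\int d\sigma/x$. Hence
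$$J_k-J_\infty=\min\Big\{\int r^2\,\frac{d\sigma}x:\ \deg r\le k,\ r(0)=1\Big\}. \tag{10}$$

(a) The minimizer in (10) is the degree-$k$ orthogonal polynomial of $\sigma$, normalized at $0$. It is orthogonal to $(r-1)/x$, so the minimum equals $\int r\,d\sigma/x$.

Substitute $x=1+(\kappa-1)y$, and put $a:=1/(\kappa-1)$ and $w(y):=y^{1-\theta}(1-y)^\theta$. The orthogonal polynomial is the Jacobi polynomial
$$\pi_k(y):=P_k^{(1-\theta,\theta)}(1-2y)=\frac1{k!\,w(y)}\frac{d^k}{dy^k}\big[y^k(1-y)^kw(y)\big].$$
Let $\nu$ be the probability measure on $[0,1]$ proportional to $w(y)\,dy/(y+a)$. Integrating by parts $k$ times gives
$$\frac{J_k-J_\infty}{J_0-J_\infty}=\frac{\int Z^k\,d\nu}{\pi_k(-a)},\qquad Z(y):=\frac{y(1-y)}{y+a}. \tag{11}$$

We bound the denominator first. By [17, Theorem 7.32.1],
$$\max_{[0,1]}|\pi_k|=\binom{k+\max\{\theta,1-\theta\}}k\le k+1.$$
A polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $(z+\sqrt{z^2-1})^k$ at $z>1$. Taking $z=1+2a$ gives $0<\pi_k(-a)\le(k+1)\zeta^{-k}$.

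For the numerator, $Z$ is strictly concave, vanishes at $0$ and $1$, and has maximum $(\sqrt{1+a}-\sqrt a)^2=\zeta$. Each level in $(0,\zeta)$ has two preimages $y_-<y_+$, with $y_-+y_+=1-Z$. Therefore $|Z'(y_\pm)|=(y_+-y_-)/(y_\pm+a)$, and the density of $Z$ under $\nu$ is proportional to
$$D(y_-,y_+):=\frac{w(y_-)+w(y_+)}{y_+-y_-}.$$
Concavity of $w$ gives
$$(y_+-y_-)^2\,\frac{\partial D}{\partial y_+}\le-2w(y_-),\qquad(y_+-y_-)^2\,\frac{\partial D}{\partial y_-}\ge2w(y_+).$$
As the level rises, $y_-$ increases and $y_+$ decreases. The density of $Z$ is thus non-decreasing on $(0,\zeta)$. Its $k$th moment is at least that of the uniform distribution, namely $\zeta^k/(k+1)$. Substituting both bounds into (11) proves (a).

(b) The density of $d\sigma/x$ is at most $\theta\kappa^\theta=\theta J_\infty$. Let $\beta:=-\ln\zeta$, so that $\cosh\beta=(\kappa+1)/(\kappa-1)$. Expansion in Legendre polynomials gives
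$$\min_{\deg r\le k,\ r(0)=1}\int_1^\kappa r^2dx=\frac{\kappa-1}\Sigma,\qquad\Sigma:=\sum_{j=0}^k(2j+1)L_j(\cosh\beta)^2.$$
Since $\theta(\kappa-1)\le J_0$, (10) yields $(J_k-J_\infty)/J_\infty\le J_0/\Sigma$. Also $L_j(\cosh\beta)\ge1$, so $\Sigma\ge(k+1)^2$.

For the second bound, restrict Laplace's integral to $[0,\pi/3]$:
$$L_j(\cosh\beta)=\frac1\pi\int_0^\pi(\cosh\beta+\sinh\beta\cos\varphi)^jd\varphi\ge\frac13\Big(\frac34e^\beta+\frac14e^{-\beta}\Big)^j\ge\frac13e^{j\beta/2}.$$
The mean of $j$ under the weights $2j+1$ is at least $k/2$. Jensen's inequality then gives $\Sigma\ge\frac19(k+1)^2e^{k\beta/2}$. ∎

### B. Proof of Lemma 5

Put $\kappa=e^{2\eta}$ with $\eta>0$. Then $y:=\zeta(\kappa)^2=(\cosh\eta-1)/(\cosh\eta+1)$, and
$$\ell(\eta):=\ln\mathcal S(\kappa)=\ln\frac{\sinh\eta}\eta+\eta\coth\eta-1=\sum_{j\ge1}\Big[\ln\Big(1+\frac{\eta^2}{j^2\pi^2}\Big)+\frac{2\eta^2}{\eta^2+j^2\pi^2}\Big].$$
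The series is increasing and concave in $\eta^2$. This proves the monotonicity claim and gives $\ell''/\ell'\le1/\eta$. The function $\Lambda:=\coth\eta-1/\eta$ is increasing, so $\ell'=2\Lambda+\eta\Lambda'\ge2\Lambda$.

Let $w:=1/(e^\ell-1)$. Then
$$-\frac{dw}{dy}=\frac{\ell'\,(\cosh\eta+1)^2}{8\sinh^2(\ell/2)\,\sinh\eta}.$$
The logarithmic derivative of this expression in $\eta$ is
$$\frac{\ell''}{\ell'}-\ell'\coth\frac\ell2+2\tanh\frac\eta2-\coth\eta\ \le\ -3\Lambda+2\tanh\frac\eta2\ =\ \frac3\eta-\frac{\cosh\eta+2}{\sinh\eta}.$$
It is non-positive, because $3\sinh\eta\le\eta(\cosh\eta+2)$ holds term by term in the power series.

Thus $w$ is decreasing and convex in $y$. Its inverse $y(w)$ is then convex, and so is $y(w)^k$. Since $w=1/(\gamma-1)$, the function in the lemma is the perspective $(\gamma-1)\,y\big(1/(\gamma-1)\big)^k$. It is therefore convex for $\gamma>1$, and it is continuous at $\gamma=1$. ∎
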